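# Multicasting Correlated Sources at the Cut-Set Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feizi, Médard and Effros used compressive sensing to trade rate for decoding complexity when sparsely correlated sources are multicast over a network. They noted that no rate-optimal scheme with a low complexity decoder was known for general networks. We give such a scheme. First, for arbitrary memoryless correlated sources on any acyclic network, we achieve the whole cut-set region to within $\epsilon$. The block length and the decoding time are polynomial in $1/\epsilon$ and in the numbers of sources, receivers and links, if each evaluation of a single-letter conditional probability is counted as one step. The encoders do not depend on the source distribution. Then, we return to sparsely correlated sources, for which these probabilities may be hard to evaluate. For the model example of Feizi, Médard and Effros, we reach the joint entropy in polynomial time without evaluating them. This lowers their rate by an unbounded factor, and it needs only a nonsingular transform matrix.

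## I. Introduction

Suppose that $n$ correlated sources are observed at different nodes of a network, and that each of $T$ receivers wants all of them. The cut-set bound determines when this is possible [2], [3], but the decoders in these achievability proofs search over exponentially many sequences. One cannot in general use an efficient Slepian–Wolf code followed by a separate network code, because this separation loses rate [4].

Reference [1] proposed *sparse distributed compression* for sources that are $k$-sparse in a transform domain. Its multicast theorem [1, Theorem 4] sends $m$ sources, with $m$ of order $k\log(n/k)$, as though they were independent. It recovers the others by linear programming. Decoding is easy, but the rate can be far above the joint entropy. The problem of combining the optimal rate with efficient decoding was left open.

Several works give partial solutions. Reference [5] treats two sources related by a binary symmetric channel, at rates that are suboptimal in general. Reference [6] obtains efficient decoders when the topology and the correlation have suitable structure. Reference [7] treats one source with side information at the receivers, and obtains sparse parity checks when the receivers have comparable side information. Forney's concatenation makes the complexity polynomial in the block length at a fixed gap $\epsilon$, but its exhaustive inner decoder is exponential in $1/\epsilon$.

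Polar codes solve the Slepian–Wolf problem with one receiver [8], [9], and the problem of one source with several decoders [10]. The closest result for many senders and receivers is the compound multiple-access code of [11]. It concerns independent messages, and each additional receiver multiplies its block length. To our knowledge, no earlier code achieves the cut-set region for correlated sources on general networks with complexity polynomial in $1/\epsilon$ and in the size of the problem.

We improve [1, Theorem 4] in two ways, using one family of encoders, which is described in Section III. In Section IV, we achieve the entire cut-set region for arbitrary sources (Theorem 7). Each source spreads its data over time with a different slope, and each receiver finds its own decoding order greedily. The cut-set inequalities imply that the receiver never gets stuck. In Section V, we set all slopes to zero and decode in the sparse domain (Theorem 9). This removes the rate loss of [1] without any inference over the joint distribution.

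## II. Technical Background and Prior Work

### A. Multicast Background

The network is a directed acyclic graph with edge set $E$. Edge $e$ carries $c_e$ bits per source symbol without noise. The vector $M=(M_1,\dots,M_n)$ is drawn i.i.d. over time. For $S\subseteq[n]=\{1,\dots,n\}$, let $c_t(S)$ be the min-cut between the sources in $S$ and receiver $t$. Reliable multicast requires

$$c_t(S)\ge H(M_S\mid M_{S^c})\qquad\text{for all $t$ and all nonempty } S,\tag{1}$$

and this condition is sufficient when the capacities are given an arbitrarily small slack [3, Theorem 3.1].

Throughout, $\epsilon\in(0,1)$ is the slack, $\eta\in(0,1)$ is the target error probability, and $b$ is the bit length of the data. Logarithms are binary unless a base is shown. Put

$$Q=n+b+|E|+T+1/\epsilon+\log(1/\eta),\qquad c^*=nb+1.$$

We work over $\mathbb F_p$ for a prime $p\in[Q^C,2Q^C]$, where $C$ is a sufficiently large absolute constant. Each fixed positive power of $p$ that occurs below then exceeds each fixed polynomial in $Q$ and $\log p$ that occurs below. We use this without further comment. The degree of every polynomial written $\mathrm{poly}(Q)$ is an absolute constant.

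Our codes are drawn at random, and error probabilities are averaged over the draw. By Markov's inequality, designing for $\eta^2$ gives a fixed code with error at most $\eta$, except with probability $\eta$. Arithmetic on probabilities is counted at unit cost.

### B. Compressive Sensing Background

In [1], sources are *$k$-sparsely correlated* if $M=\Phi X$, where $X$ is $k$-sparse and the $m$-row submatrices of the $n\times n$ matrix $\Phi$ have the restricted isometry property. Here $m\ge\rho k\log(n/k)$ for a constant $\rho$. An $\ell_1$ decoder then recovers $M$ from $m$ of its entries. The resulting scheme, called SDCIC, needs the min-cut rate $\sum_{j=1}^mH(M_{i_j})$, where $i_1,\dots,i_m$ are the active sources.

In [1, Example 2], $\Phi$ is a random sign matrix, up to scaling. The coefficients are i.i.d. Each is zero with probability $1-\alpha$, where $\alpha=k/n$, and is otherwise uniform on $\{1,\dots,2^R\}$. By the estimate in [1], the SDCIC rate is about $m(R+\frac12\log k)$. For nonsingular $\Phi$, the joint entropy is only

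$$H(M)=nH_{\rm bin}(\alpha)+kR\le k\big(R+\log(en/k)\big),\tag{2}$$

where $H_{\rm bin}$ is the binary entropy function.

### C. Polarization Background

We use source polarization [12] with random multipliers [13]. Let $N=2^\nu$ and $\lambda_1,\dots,\lambda_\nu\in\mathbb F_p\setminus\{0\}$. For $x\in\mathbb F_p^N$, put

$$x^-_l=x_{2l-1}+\lambda_1x_{2l},\qquad x^+_l=x_{2l}.$$

The *polar transform* of $x$ is the transform of $x^-$ followed by that of $x^+$, both with multipliers $\lambda_2,\dots,\lambda_\nu$. It is linear and invertible.

For a pair $(X,Y)$ with $X\in\mathbb F_p$, one step takes two independent copies and forms

$$(X,Y)^-=\big(X_1+\lambda X_2,\ (Y_1,Y_2)\big),\qquad (X,Y)^+=\big(X_2,\ (Y_1,Y_2,X_1+\lambda X_2)\big).$$

Write $h=H(X|Y)/\log p$, and define $h^\pm$ likewise. Then $h^-+h^+=2h$.

Now transform $N$ i.i.d. copies of $X$. A uniformly chosen output, together with the earlier outputs and all copies of $Y$, is the pair obtained from $\nu$ steps with independent uniform signs. Its posterior is computed from the $N$ single-letter posteriors in $O(Np^2)$ operations by the usual recursion.

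## III. A Joint Source-Network Code

### A. Turning Uncertainty into Erasures

Polynomially fast polarization over prime fields is proved in [14], with an exponent that depends on the field. Our field grows with $Q$, which in Section V lets us avoid the prime factors of $\det\Phi$. We therefore prove a version with absolute constants. The first lemma begins with the collision count familiar from leftover hashing. The second follows the two-stage method of [14], [15].

**Lemma 1.** *For every sufficiently large prime $p$, every pair $(X,Y)$, and uniform $\lambda\neq0$,*

$$\mathbb E_\lambda h^-\ge h+\tfrac14\min(h,1-h)-4p^{-1/4}.$$

*Proof.* Let $q=P(X|Y)$ be the posterior of the true value and let $s=-\log_pq$, so that $\mathbb Es=h$. Define $z\in(-\frac1{p-1},1]$ by $pq=1+(p-1)z$, and put

$$\psi(z)=\log_p(1+(p-1)z)=1-s.$$

Fix two samples. A pair $(x_1',x_2')\ne(x_1,x_2)$ satisfies $x_1'+\lambda x_2'=x_1+\lambda x_2$ for exactly one nonzero $\lambda$ if it differs in both coordinates, and for none otherwise. Hence the posterior $q^-$ of the true sum satisfies

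$$\mathbb E_\lambda[pq^-]=p\Big(q_1q_2+\frac{(1-q_1)(1-q_2)}{p-1}\Big)=1+(p-1)z_1z_2 .$$

Jensen's inequality gives $1-\mathbb E_\lambda h^-\le\mathbb E\psi(z_1z_2)$.

We claim that $\psi(z_1z_2)\le\psi(z_1)_+\psi(z_2)_++1/p$. If $z_1z_2\le0$, the left side is nonpositive. If both numbers are negative, it is at most $\log_p(1+\frac1{p-1})\le1/p$.

For positive $z_1,z_2$, consider the function $x\mapsto\ln\psi(e^x)$. Its derivative is $y/((1+y)\ln(1+y))$, with $y=(p-1)e^x$. This decreases in $y$, since $(1+y)\ln(1+y)$ is convex and vanishes at zero. So the function is concave and vanishes at $x=0$. It is therefore subadditive on $x\le0$, which proves the claim.

With $w=\mathbb E(s-1)_+$, independence of the two samples now gives

$$1-\mathbb E_\lambda h^-\le(1-h+w)^2+1/p.\tag{3}$$

Suppose $h\le1/2$. We have $\Pr(s>1+y)\le p^{-y}$ and $(s-1)_+\le s/5+(s-5/4)_+$. Thus $w\le h/5+p^{-1/4}$, and the right side of (3) is at most

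$$(1-4h/5)^2+4p^{-1/4}\le1-5h/4+4p^{-1/4}.$$

Suppose $h\ge1/2$. By $\ln y\le y-1$ and Pinsker's inequality,

$$w\ln p\le\mathbb E_Y\sum_x\big(1/p-P(x|Y)\big)_+\le\sqrt{(1-h)(\ln p)/2}.$$

For large $p$, it follows that

$$(1-h+w)^2\le(1-h)\big(2^{-1/2}+(2\ln p)^{-1/2}\big)^2\le\tfrac34(1-h).$$

Both cases give the lemma. ∎

A *frame* consists of $N$ samples. Suppose that each sample $X$ is a string of $b$ digits in $\mathbb F_p$, with side information $Y$. Draw independent uniform nonzero multipliers, and use them to transform each of the $b$ digit levels. List the results, level by level, as $Z(0),\dots,Z(B-1)$, where $B=bN$.

The *threshold rule* for index $j$ computes the posterior of $Z(j)$ given the earlier symbols, the side information and the multipliers. It accepts a value whose posterior is at least $1-\theta$. If there is no such value, it declares an erasure.

**Lemma 2.** *There is an absolute constant $\delta>0$ with the following property. For every sufficiently large prime $p$, there is an explicit power of two $N\in[p,p^2]$ such that, with $\theta=2^{-\lceil p^\delta\rceil}$ and for every $(X,Y)$,*

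$$\Pr(\text{a wrong value is accepted at } j)\le\theta,\qquad \sum_{j=0}^{B-1}\Pr(j\text{ is erased})\le\frac{NH(X|Y)}{\log p}+Bp^{-\delta}.$$

*Proof.* The first bound is immediate from the rule. For the second, it suffices to treat $b=1$. Indeed, the earlier levels reveal the lower digits, which can be included in $Y$, and the entropies add by the chain rule.

*First stage.* Put $\varphi(h)=\sqrt{h(1-h)}$, $\mu=\min(h,1-h)$ and $\Delta=h^--h$. Then $|\Delta|\le\mu$ and $\varphi(h)^2\le\mu$. We have $\varphi''=-1/(4\varphi^3)$, and $\varphi(x)^2\le2\varphi(h)^2$ whenever $|x-h|\le\mu$. Thus, for $0<h<1$,

$$\tfrac12\big(\varphi(h^-)+\varphi(h^+)\big)\le\varphi(h)-\frac{\Delta^2}{23\varphi(h)^3}.$$

If $\mu\ge32p^{-1/4}$, Lemma 1 gives $\mathbb E\Delta^2\ge\mu^2/64$. The expected left side is then at most $(1-\beta)\varphi(h)$, with $\beta=1/1500$. Otherwise, it is at most $\varphi(h)\le6p^{-1/8}$. In either case it is at most $(1-\beta)\varphi(h)+6\beta p^{-1/8}$.

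Let $h'$ be the normalized entropy after $\nu_1=\lceil\log p\rceil$ random steps. Then $\mathbb Eh'=h$, and

$$\mathbb E\varphi(h')\le(1-\beta)^{\nu_1}+6p^{-1/8}\le p^{-\delta_1}$$

for an absolute constant $\delta_1\in(0,1/8)$. Let $\xi=p^{-\delta_1/2}$. Since $\mathbf 1\{h'>\xi\}\le h'+\varphi(h')/\xi$, we get $\Pr(h'>\xi)\le h+\xi$.

*Second stage.* Let $\pi$ be the error probability of the best guess of the current symbol from its side information. It is at most the conditional entropy in nats, so $h'\le\xi$ implies $\pi\le\xi\ln p$.

One step at most doubles $\pi$. Two plus steps give error at most $3\pi^2$. To see this, note that given $X_3+\lambda X_4$ and $X_2+\lambda'X_4$, each of $X_2,X_3,X_4$ determines $X_4$. We may therefore take a majority of three guesses that err independently.

Perform $\nu_2=\lfloor(\delta_1/8)\log p\rfloor$ double steps, and let $\pi_l$ be the error after $l$ of them. If $h'\le\xi$, the quantity $4^{\nu_2-l}\pi_l$ starts below $1/2$. It never increases, and each double plus step replaces it by at most its square. By Hoeffding's inequality, there are at least $\nu_2/8$ such steps except with probability $e^{-\nu_2/32}$.

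For small enough $\delta$, the final error is then at most $2^{-2^{\nu_2/8}}\le\theta^2$. By Markov's inequality, such an index is erased with probability at most $\theta$. The expected fraction of erasures is therefore at most

$$h+\xi+e^{-\nu_2/32}+\theta\le h+p^{-\delta}.$$

Finally, $N=2^{\nu_1+2\nu_2}$ lies in $[p,p^2]$. ∎

### B. The Network Code

The interior nodes use ordinary random linear network coding [2]. We call one use of this code a *packet*.

**Lemma 3.** *A linear network code with the following properties can be drawn in time $\mathrm{poly}(Q)$. Let $\gamma=\epsilon/(8(|E|+n))$. A packet puts at most $Nc_e/(1+\gamma/c^*)$ bits on edge $e$. If each source $i$ supplies a vector $V_i$ over $\mathbb F_p$, receiver $t$ obtains $\sum_iF_{t,i}V_i$, with known matrices $F_{t,i}$. Except with probability $\eta/4$, the ranks $r_t(S)=\operatorname{rank}[F_{t,i}]_{i\in S}$ satisfy*

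$$r_t(S)\log p\ge N\big(\min\{c_t(S),c^*\}-\epsilon/2\big)\quad\text{for all }t,S.\tag{4}$$

*Proof.* Join each source to its node by a private edge of capacity $c^*$, and truncate all capacities at $c^*$. Replace each edge $e$ by $(\lfloor c_e/\gamma\rfloor-1)_+$ parallel unit edges. By Menger's theorem, there are at least $(\min\{c_t(S),c^*\}-\epsilon/4)/\gamma$ edge-disjoint paths from $S$ to $t$.

Each unit edge carries an element of $\mathbb F_{p^\kappa}$, where $\kappa=\lfloor(N\gamma-1)/\log p\rfloor$. This element fits in $N\gamma$ bits. So edge $e$ carries at most $N(c_e-\gamma)_+\le Nc_e/(1+\gamma/c^*)$ bits. The input $V_i$ lists the symbols on the private edges of source $i$. All local coding coefficients are independent and uniform in $\mathbb F_{p^\kappa}$.

Routing along the disjoint paths shows that a minor of the corresponding size is a nonzero polynomial in these coefficients. Its degree is $\mathrm{poly}(Q)$. By the Schwartz–Zippel lemma, the chosen minors for all $(t,S)$ are nonzero except with probability $2^nT\,\mathrm{poly}(Q)p^{-\kappa}\le\eta/4$. Ranks over $\mathbb F_p$ are $\kappa$ times ranks over $\mathbb F_{p^\kappa}$, and $\kappa\log p\ge N\gamma(1-\epsilon/(4c^*))$. This gives (4). ∎

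### C. The Encoders

Placing successive polar symbols in successive columns is the staircase of Hassani and Urbanke [16]. We add a slope that depends on the source. Relative shifts are used for related purposes in ZigZag decoding [17] and in sliding-window superposition coding [18].

**Definition 4.** Fix a slope $\sigma\in\{0,1\}$ and a number of rows $W\le\mathrm{poly}(Q)$. Put

$$D=nWB,\qquad U=\lceil2Dc^*/\gamma\rceil,\qquad\Lambda=U+D.$$

The *$(\sigma,W)$ staircase code* acts on $NWU$ samples of each source, each sample being written as $b$ digits in $\mathbb F_p$.

- *Frames.* Divide time into frames $(u,a)$, with $0\le u<U$ and $0\le a<W$. Each frame has its own independent multipliers, shared by all sources. Source $i$ computes its transformed symbols $Z_i(u,a,j)$ for $0\le j<B$.

- *Columns.* Column $\tau$ of source $i$ is the vector $C_i(\tau)\in\mathbb F_p^{WB}$ whose entry $(a,j)$ is
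$$Z_i(\tau-\sigma iaB-j,\ a,\ j).$$
Entries from nonexistent frames are known zeros and are never counted as erasures. Only columns $0\le\tau<\Lambda$ can be nonzero.

- *Packets.* Draw independent uniform matrices $G_{i,a}$ over $\mathbb F_p$. For $-D\le v<\Lambda$ and $0\le a<W$, the input of source $i$ to packet $(v,a)$ is
$$V_i(v,a)=G_{i,a}\,C_i(v+\sigma iaB).$$

There are $W(U+2D)\le(1+\gamma/c^*)WU$ packets, so all capacities are respected. The block length, construction time and encoding time are $\mathrm{poly}(Q)$.

Two features of a column will be used. Its entries come from distinct frames, and each row $a$ contains each index $j$ once.

## IV. A General Multicast Network with Arbitrary Correlated Sources

A decoder needs some access to the source distribution. We describe this access in a way that covers both exact inference and the compressive sensing decoder of [1].

**Definition 5.** Let each $M_i$ be a string of $b$ bits. A *predictor* specifies a function $Y_{i,A}$ of $M_A$ for each $i$ and each $A\subseteq[n]\setminus\{i\}$. Given $i$, $A$, one sample of $M_A$ and a prefix of $M_i$, it returns the conditional law of the next bit given $Y_{i,A}$ and that prefix. Let $CX_{pr}\ge1$ be the cost of one call. Put $L(i|A)=H(M_i|Y_{i,A})$ and

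$$f(S)=\max\ \sum_{l=1}^{|S|}L\big(i_l\mid S^c\cup\{i_1,\dots,i_{l-1}\}\big),$$

where the maximum is over all orderings $i_1,\dots,i_{|S|}$ of $S$.

**Example 6.**

- The *exact predictor* has $Y_{i,A}=M_A$. By the chain rule, $f(S)=H(M_S|M_{S^c})$. Its cost is polynomial in the size of the table of the joint distribution. For graphical models with bounded treewidth and polynomial-size alphabets, the sum-product algorithm makes it polynomial in the size of the model.

- For $k$-sparsely correlated sources, take $Y_{i,A}=M_A$ when $|A|\ge m$, and take it to be constant otherwise. This predictor needs only the marginals and the $\ell_1$ decoder. If the sources have equal entropies, then $f(S)=(m-|S^c|)_+H(M_1)$. Every set of $m$ active sources has at least $m-|S^c|$ members in $S$. Thus SDCIC needs at least $f(S)$ across this cut.

**Theorem 7.** *Suppose that $c_t(S)\ge f(S)+\epsilon$ for every receiver $t$ and every nonempty $S$. Then the staircase code with $\sigma=1$ and $W=\lceil4n^2c^*/\epsilon\rceil$ delivers all sources to all receivers with error probability at most $\eta$. The decoding complexity is $\mathrm{poly}(Q)\cdot CX_{pr}$.*

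*In particular, with the exact predictor, this holds whenever the cut-set bound (1) is satisfied with slack $\epsilon$.*

We make two remarks before the proof.

- The encoders depend on neither the source distribution nor the predictor. No rate allocation is computed, and the decoder does not need to know $f$.
- The cost $CX_{pr}$ concerns a single time sample. It does not depend on the network, the block length or $\epsilon$. For each fixed source distribution it is a constant.

*Proof.* Regard each bit as a digit in $\mathbb F_p$. We first describe the decoder of receiver $t$.

Its state is a vector $s\in\{0,\dots,\Lambda\}^n$, which means that the columns $\tau<s_i$ of source $i$ have been decoded. Initially $s=0$. Let $S=\{i:s_i<\Lambda\}$ be the set of unfinished sources. For $i\in S$ and each row $a$, define

$$y_i(a)=s_i-iaB,\qquad A_i(a)=S^c\cup\{l\in S:\ y_l(a)\ge y_i(a)+B\}.$$

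Thus $A_i(a)$ consists of the sources that are finished or are well ahead of $i$ in row $a$. While $S$ is nonempty, the decoder performs the following steps.

- *Prediction.* For $i\in S$, entry $(a,j)$ of $C_i(s_i)$ belongs to frame $(y_i(a)-j,a)$. The earlier symbols of source $i$ in that frame lie in earlier columns, so they are known.

  Every source $l\in A_i(a)$ is known on the whole frame. Indeed, if $l$ is unfinished, its symbols lie in columns at most $y_i(a)+B-1+laB<s_l$. Apply the threshold rule with side information $Y_{i,A_i(a)}$. Let $e_i$ be the total number of erased entries of $C_i(s_i)$.

- *Elimination.* In packet $(y_i(a),a)$, the input of source $i$ is $G_{i,a}C_i(s_i)$. The inputs of the sources in $A=A_i(a)$ are known. Subtract their contributions, and pass to the quotient by the column spaces of the $F_{t,l}$ with $l\notin A\cup\{i\}$. This yields $P_aG_{i,a}C_i(s_i)$, where $P_a$ has full row rank
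$$d_i(a)=r_t(A^c)-r_t(A^c\setminus\{i\}).$$
The matrix $P_a$ is determined by $t,s,i,a$ and the network code. Altogether we obtain $d_i=\sum_ad_i(a)$ linear equations in the $e_i$ erased entries.

- *Selection.* Choose $i\in S$ to maximize $d_i-e_i$. Solve its equations and increase $s_i$ by one. Declare failure if there is no unique solution.

There are at most $n\Lambda$ rounds, each of cost $\mathrm{poly}(Q)\cdot CX_{pr}$. At the end, the decoder inverts the polar transforms.

We turn to the error probability. The decoding order depends on the data, so we control all states at once. For each fixed state, define the erasures using the *true* earlier symbols and side information. They then depend only on the source samples and the multipliers. Consider the following events:

- $E_0$: inequality (4) fails.
- $E_1$: for some frame and some $i,A,j$, the threshold rule with true inputs accepts a wrong value.
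- $E_2$: for some state and some unfinished $i$,
$$e_i\log p>N\sum_aL(i|A_i(a))+\frac{NW\epsilon}{8n}.$$
- $E_3$: for some receiver, state and unfinished $i$, we have $(d_i-e_i)\log p\ge NW\epsilon/(8n)$, but the equations have rank less than $e_i$.

We show that each has probability at most $\eta/4$. For $E_0$, this is Lemma 3. By Lemma 2, $\Pr(E_1)\le n2^nUWB\theta\le\eta/4$.

For $E_2$, fix $s$ and $i$. The entries of the column come from distinct frames, so $e_i$ is a sum of at most $WB$ independent indicators. The frames are identically distributed, and each row contains each index once. Lemma 2 therefore gives

$$\mathbb Ee_i\log p\le N\sum_aL(i|A_i(a))+WBp^{-\delta}\log p.$$

The last term is at most $NW\epsilon/(16n)$. Hoeffding's inequality and a union bound give

$$\Pr(E_2)\le n(\Lambda+1)^n\exp\Big(-\frac{NW\epsilon^2}{128n^2b\log^2p}\Big)\le\eta/4,$$

since $N\ge p$ and $\log(\Lambda+1)=O(\log p)$.

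For $E_3$, fix $t,s,i$ and condition on the samples, the multipliers and the network code. The matrices $P_aG_{i,a}$ are then independent and uniform. Stacking them and keeping the erased positions gives a uniform $d_i\times e_i$ matrix. Its kernel is nonzero with probability at most $p^{e_i-d_i}$. Hence

$$\Pr(E_3)\le Tn(\Lambda+1)^n\,2^{-NW\epsilon/(8n)}\le\eta/4.$$

Suppose that none of the four events occurs. We show that the decoder can advance from every state with $S\ne\emptyset$.

Call row $a$ *separated* if $|y_i(a)-y_l(a)|\ge B$ for all distinct $i,l\in S$. The difference $y_i(a)-y_l(a)$ is an affine function of $a$ whose slope has absolute value at least $B$. It lies in $(-B,B)$ for at most two values of $a$. So at most $n^2$ rows fail to be separated.

In a separated row, order $S$ by decreasing $y_i(a)$. Then $A_i(a)$ consists of $S^c$ and the predecessors of $i$. The ranks telescope, and Definition 5 bounds the entropies:

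$$\sum_{i\in S}d_i(a)=r_t(S),\qquad\sum_{i\in S}L(i|A_i(a))\le f(S).$$

Since $f(S)+\epsilon\le c^*$, the hypothesis and (4) imply

$$\sum_{i\in S}\big(d_i(a)\log p-NL(i|A_i(a))\big)\ge N\epsilon/2.$$

In any other row, the same sum is at least $-Nnb$. Adding over the rows, and using that $E_2$ does not occur, we obtain

$$\sum_{i\in S}(d_i-e_i)\log p\ge\frac{NW\epsilon}2-n^2Nc^*-\frac{NW\epsilon}8\ge\frac{NW\epsilon}8.$$

The selected source therefore has $(d_i-e_i)\log p\ge NW\epsilon/(8n)$.

If all earlier rounds were correct, the decoder uses the true inputs. Its accepted values are correct because $E_1$ does not occur. Its erased values are determined uniquely because $E_3$ does not occur. By induction, every receiver decodes every column. ∎

## V. Sparsely Correlated Sources at the Joint Entropy

When $M=\Phi X$, the exact predictor must infer a sparse vector from an arbitrary set of measurements. We do not know how to do this in time polynomial in $n$. The second predictor of Example 6 avoids this inference, but keeps the total rate of SDCIC. We now remove that loss by another method.

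If all sources apply the same linear map over time, that map commutes with $\Phi$. This is the principle of Körner and Marton [19]. Related uses, with digit planes and with polar transforms, appear in [20] and [21]. Here it lets the receiver predict each coefficient of $X$ separately, although the encoders observe only $M$.

**Definition 8.** Let $M=\Phi X$, where $\Phi$ is a nonsingular $n\times n$ matrix and the entries of $\Phi$ and $X$ are $b$-bit signed integers. The coefficients $X_l$ may be dependent. Choose $p\in[Q^C,2Q^C]$ so that it does not divide $\det\Phi$. This is possible because $\det\Phi$ has at most $n(b+\log n)$ prime factors. Define

$$g(S)=\min_J\sum_{l\notin J}H(X_l),$$

where $J$ ranges over the sets of $n-|S|$ columns for which $\Phi_{S^c,J}$ is invertible modulo $p$. Let $CX_{marg}\ge1$ be the cost of evaluating one probability $\Pr(X_l\equiv x \bmod p^d)$, with $d\le b$.

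Such a set $J$ always exists, since the rows of $\Phi$ are independent modulo $p$. In particular, $g([n])=\sum_lH(X_l)$, which equals $H(M)$ when the coefficients are independent.

Table I compares the methods on the sources of [1, Example 2].

**Table I.** Multicast of sparsely correlated sources.

| Method | Min-cut rate from all sources | Decoding |
|---|---|---|
| Random linear coding [2] | $H(M)$ | exponential in the block length |
| SDCIC [1] | about $m(R+\frac12\log k)$ | independent decoding and a linear program |
| Sparse compression with Slepian–Wolf coding [1] | $H(M)$ | exponential in the block length |
| Theorem 9 | $H(M)+\epsilon$ | $\mathrm{poly}(Q)$ |

**Theorem 9.** *Suppose that $c_t(S)\ge g(S)+\epsilon$ for every receiver $t$ and every nonempty $S$. Then the staircase code with $\sigma=0$ and $W=1$ delivers $M$ to all receivers with error probability at most $\eta$. The decoding complexity is $\mathrm{poly}(Q)\cdot CX_{marg}$.*

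*Proof.* Source $i$ encodes the $b$ base-$p$ digits of $M_i\bmod p^b$, least significant first. We omit the row index.

Let $M^{(d)}$ and $X^{(d)}$ be the vectors of digits at level $d$, for $0\le d<b$. Since $M\equiv\Phi(X\bmod p^d)+p^d\Phi X^{(d)}\pmod{p^{d+1}}$,

$$M^{(d)}=\Phi X^{(d)}+\Big\lfloor\frac{\Phi(X\bmod p^d)}{p^d}\Big\rfloor\pmod p.$$

The carry term depends only on lower digits of $X$. Let $\tilde Z_l(u,j)$ be the symbols obtained by applying the transform of frame $u$ to the digits of $X_l\bmod p^b$. All sources use the same multipliers, so, as vectors in $\mathbb F_p^n$,

$$Z(u,j)=\Phi\tilde Z(u,j)+K(u,j).\tag{5}$$

Here $K(u,j)$ can be computed from the earlier levels of $\tilde Z$ in frame $u$.

The receiver processes $\tau=0,\dots,\Lambda-1$ in order. At step $\tau$, it finds $\tilde Z_l(\tau-j,j)$ for all $l$ and $j$.

- *Prediction.* The earlier symbols of these frames are known. Apply the threshold rule to each coefficient $X_l$ separately, with constant side information. This uses only the marginal law of $X_l$. Let $e_l$ be its number of erasures in this step.
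- *Elimination.* The carries are known. By (5), packet $\tau$ gives a linear system in all the erased symbols. Solve it.

At the end, the receiver knows $X\bmod p^b$, hence $X$ and $M$. The complexity is as stated.

As before, define the erasures using true inputs. Inequality (4) fails with probability at most $\eta/4$. A wrong value is accepted somewhere with probability at most $nUB\theta\le\eta/4$. For each $l$ and $\tau$, the erasures come from distinct frames. So Lemma 2 and Hoeffding's inequality give

$$e_l\log p\le NH(X_l)+\frac{N\epsilon}{4n}\qquad\text{for all } l,\tau,\tag{6}$$

except with probability $n\Lambda\exp(-N\epsilon^2/(32n^2b\log^2p))\le\eta/4$. This step needs no independence between different coefficients.

Condition on samples, multipliers and a network code that satisfy (4) and (6). Fix $t$ and $\tau$. The difference of two distinct solutions is a nonzero array $\Delta\in\mathbb F_p^{n\times B}$, supported on the erased positions, with

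$$\sum_iF_{t,i}G_i(\Phi\Delta)_i=0.\tag{7}$$

Here $(\Phi\Delta)_i$ is row $i$, read as a column vector. Let $S$ be the set of nonzero rows of $\Phi\Delta$. It is nonempty because $\Phi$ is invertible modulo $p$.

Fix $S$, and let $J$ attain $g(S)$. The equation $(\Phi\Delta)_{S^c}=0$ determines the rows of $\Delta$ in $J$ from its other rows. By (6), the number of possible arrays is at most

$$p^{\sum_{l\notin J}e_l}\le2^{N(g(S)+\epsilon/4)}.$$

For each such array, the vectors $G_i(\Phi\Delta)_i$ with $i\in S$ are independent and uniform. Since $g(S)+\epsilon\le c^*$, inequality (4) shows that (7) holds with probability

$$p^{-r_t(S)}\le2^{-N(g(S)+\epsilon/2)}.$$

Summing over the arrays and over $S$, $t$ and $\tau$, some system has more than one solution with probability at most $2^nT\Lambda\,2^{-N\epsilon/4}\le\eta/4$. Outside these four failure events, induction on $\tau$ shows that decoding is correct. ∎

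**Corollary 10.** *Let $\Phi$ be a nonsingular matrix of $b$-bit signed integers, with $b\ge R+2$, and let $\alpha=k/n$.*

*(a) For the coefficients of [1, Example 2], multicast with decoding complexity $\mathrm{poly}(Q)$ is possible whenever*

$$c_t(S)\ge|S|\big(H_{\rm bin}(\alpha)+\alpha R\big)+\epsilon\qquad\text{for all $t$ and all nonempty }S.$$

*For $S=[n]$, the right side is $H(M)+\epsilon$.*

*(b) Let $X$ have any distribution on vectors with $k$ nonzero entries from $\{1,\dots,2^R\}$. On a depth one tree, a sum rate of at most $nH_{\rm bin}(\alpha)+kR+\epsilon$ is achievable with decoding complexity $\mathrm{poly}(Q)\cdot CX_{marg}$. For the uniform distribution, every code needs sum rate at least $nH_{\rm bin}(\alpha)+kR-\log(n+1)$.*

*Proof.* In (a), every coefficient has entropy $H_{\rm bin}(\alpha)+\alpha R$, so $g(S)$ is $|S|$ times this number. The required marginal probabilities are found by counting an arithmetic progression in $\{1,\dots,2^R\}$, which takes polynomial time.

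In (b), order the columns so that $H(X_1)\ge\dots\ge H(X_n)$. By Gaussian elimination, order the rows so that all leading principal minors are nonzero modulo $p$. Give source $i$ the rate $H(X_i)+\epsilon/n$. We apply Theorem 9 with slack $\epsilon/n$.

Write $S^c=\{i_1<\dots<i_q\}$. Rows $i_1,\dots,i_l$ are independent on the first $i_l$ columns. Thus the greedy column basis $j_1<\dots<j_q$ of the rows $S^c$ satisfies $j_l\le i_l$ for each $l$. It follows that $g(S)\le\sum_{i\in S}H(X_i)$, as required.

Let $\alpha_l=\Pr(X_l\ne0)$. These numbers sum to $k$, so concavity gives

$$\sum_lH(X_l)\le\sum_l\big(H_{\rm bin}(\alpha_l)+\alpha_lR\big)\le nH_{\rm bin}(\alpha)+kR.$$

The lower bound follows from (1) and $\log\binom nk\ge nH_{\rm bin}(\alpha)-\log(n+1)$. ∎

*Remark.* A random sign matrix is nonsingular with probability tending to one [22], so part (a) applies to the matrices of [1, Example 2]. By (2), the rate of SDCIC exceeds ours by a factor of order at least $\min\{\log(n/k),\,R+\log k\}$. The condition in (a) spreads the load evenly over all $n$ sources, as the random choice of active sources in [1] does on average. It does not cover every point of the cut-set region. Theorem 7 covers the remaining points, at the cost of the exact predictor.

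## VI. Conclusions

Correlated sources can be multicast over any acyclic network within $\epsilon$ of the cut-set bound, using polynomially many arithmetic operations and single-letter probability evaluations. Thus the failure of separation between source coding and network coding does not force an exhaustive decoder. For the sparse source example of [1], the joint entropy is reached in time polynomial in all parameters, with nonsingularity in place of the restricted isometry property. The polynomials given by our proofs have large degree, and we make no claim about performance at practical block lengths.
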